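# Correcting Interactive Intersectional Bias: The Price in Unbiased Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification when positive examples are removed from the data at unknown rates that depend on membership in $k$ overlapping groups. Diana and Tolbert correct this bias with a second, unbiased sample, assuming that the groups are independent and that their effects multiply. We drop both assumptions. The groups may be arbitrarily dependent, and each of the $2^k$ intersections has its own rate. We assume only *synergy of order $r$*: interactions among at most $r$ identities never work in a person's favor.

Let $e^{-B}$ be a lower bound on the retention rate of a member of all $k$ groups. We prove that $k(B/\epsilon)^{O(k/r)}$ unbiased examples suffice to learn any class of finite VC dimension to excess error $\epsilon$, however large that dimension is. The exponent is optimal up to a constant factor for every $k$ and $r$. When $B=\Theta(k)$, the requirement is exponential up to $r\approx\log k$, and it is polynomial if and only if $r=\Omega(k)$. For $r=k$ it is $\Theta(kB^2/\epsilon^4)$ whenever $B/\epsilon$ is polynomially bounded. The upper bound rests on an approximation theorem for set functions, which also locates the point between submodular and coverage functions at which short additive sketches become possible.

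## 1 Introduction

Crenshaw (1989) built her account of intersectionality around cases in which discrimination against Black women could not be inferred from the treatment of Black men or of white women. Later work distinguishes two versions of the idea (Curry, 2018). In the *additive* version, each identity carries a disadvantage and these disadvantages accumulate. In the *interactive* version, a combination of identities can carry a disadvantage of its own.

The distinction matters for training data. Suppose an institution records only the successful people whom its screening lets through, and that the screening is harsher on some groups than on others. A classifier fitted to these records inherits the distortion. The institution may be able to suspend screening briefly and collect unbiased records, but these are expensive. How many does it need?

Diana and Tolbert (2023) formalized this question and answered it for an additive model with independent groups. Their assumptions reduce $2^k$ unknown rates to $k+1$. They leave the interactive model aside, and they identify independence as a limitation to be removed.

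We treat the interactive model without independence. Some structure is needed, since unrelated rates on $2^k$ intersections require exponentially many unbiased examples. We use the structure that the interactive account itself proposes, namely that disadvantages reinforce one another. This constrains the signs of the interactions and leaves all $2^k$ parameters in the model. The usual pairwise form of the hypothesis turns out to leave the requirement exponential. If the hypothesis holds up to an order proportional to $k$, polynomially many unbiased examples suffice.

### 1.1 Related Work

Blum and Stangl (2020) introduced the underrepresentation model for disjoint groups with equal base rates. Diana and Tolbert (2023) allow overlap and unequal base rates. Their bound on the unbiased sample grows roughly as the square of the largest reweighting factor, which is typically exponential in $k$. Other work on selection bias analyzes errors in estimated weights (Cortes et al., 2008), takes the biasing functions as known (Clémençon and Laforgue, 2019), or minimizes risk against a worst-case filter (Sahoo et al., 2022). Mehrotra et al. (2022) study intersectional bias in subset selection.

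Our estimator is a clipped form of maximum entropy estimation with an $\ell_1$ constraint. Its analysis follows Dudík et al. (2007), and its objective is of the kind used by Nguyen et al. (2010). Such guarantees require a representation of the log-weights with small coefficients. Proving that one exists is our main task.

Synergy of order $r$ is the $r$-monotonicity of Choquet (1954). After complementation, $r=2$ gives the monotone submodular functions and $r=k$ gives the coverage functions. Submodular functions are hard to learn under arbitrary distributions (Balcan and Harvey, 2011). Coverage functions have short sketches (Badanidiyuru et al., 2012), and their learnability is studied by Feldman and Kothari (2014). Fang et al. (2021) analyze a continuous analogue of $r=k$ in fixed dimension. We know of no earlier result locating the transition between the two ends of this hierarchy.

Our extrapolation argument is inspired by complex-analytic work on lossy population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). There, one recovers a value of a probability generating function, all of whose derivatives are nonnegative. We have only $r$ nonnegative derivatives, so we must also control the truncated powers that occur in the representation of Williamson (1956). One lower bound uses the locally consistent parity systems of Grigoriev (2001) and Schoenebeck (2008).

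### 1.2 Contributions and Novelty

The central result is Theorem 3.1. Every $r$-monotone function with values in $[0,1]$ is uniformly within $\gamma$ of a linear combination of intersection indicators whose absolute coefficients sum to $\gamma^{-O(k/r)}$. We derive a correction algorithm from it and prove that the exponent cannot be improved.

For fixed accuracy and $B=\Theta(k)$, as when every identity costs a constant factor in retention, the results are as follows.

| Order of synergy | Unbiased examples required |
|---|---|
| $r\le\frac14\ln k$, including pairwise synergy | $2^{\Theta(k)}$ |
| $r=\omega(\log k)$ and $r=o(k)$ | superpolynomial, but $2^{o(k)}$ |
| $r=\Omega(k)$ | $k^{O(1)}$ |
| $r=k$ | $\Theta(k^3)$ |

The lower bounds hold even for a learner who knows the biased distribution exactly.

## 2 Preliminaries and Model Overview

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$. There are $k$ known groups, and $G(x)\subseteq[k]$ lists those that contain $x$. We make no assumption about the joint law of features, groups and labels. The letters $c$ and $C$ denote positive absolute constants that may change between statements. We adopt the usual measurability conventions for VC classes. All proofs are in the Appendix.

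### 2.1 Bias Parameters and the Biased Distribution

A *penalty* is a function $f:2^{[k]}\to[0,\infty)$. A positive example is retained with probability $e^{-f(G(x))}$, and every negative example is retained. The retained examples have distribution $\mathcal D_f$, where
$$\frac{d\mathcal D_f}{d\mathcal D}(x,y)=\frac{e^{-yf(G(x))}}{\mathbb E_{\mathcal D}\,e^{-yf(G(x))}}.$$

For disjoint $Z,R\subseteq[k]$, the *interaction* of the identities $R$ in a person who already holds the identities $Z$ is
$$\Delta_Rf(Z)=\sum_{U\subseteq R}(-1)^{|R\setminus U|}f(Z\cup U).$$
By Möbius inversion, every set function has a unique expansion
$$f(Z)=\sum_{T\subseteq Z}c_T,\qquad c_T=\Delta_Tf(\emptyset).$$
We call $\|f\|_\star=\sum_T|c_T|$ the *weight* of $f$.

### 2.2 The Synergy Assumption

**Assumption 2.1 (Synergy of Order $r$).** Let $1\le r\le k$. The penalty satisfies $f([k])\le B$, and $\Delta_Rf(Z)\ge0$ for all disjoint $Z,R$ with $|R|\le r$.

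We write $\mathcal F(k,r,B)$ for the set of such penalties. It is convex and shrinks as $r$ grows, and its members take values in $[0,B]$. Interactions of order above $r$ may have either sign.

**Justification of the Synergy Assumption.**

- Order one says that a further marginalized identity never helps.
- Order two adds that each identity costs at least as much in the presence of another.
- Order $k$ describes a sequence of independent hurdles, each applying only to the members of some intersection. Crenshaw's example corresponds to $c_{\{1\}}=c_{\{2\}}=0<c_{\{1,2\}}$.

The retention rate $\beta_0^{1-|Z|}\prod_{i\in Z}\beta_i$ of Diana and Tolbert, with $\beta_i\le\beta_0$, is the special case of order $k$ in which $c_T=0$ for $|T|\ge2$.

**Lemma 2.1.** A set function $f$ belongs to $\mathcal F(k,k,B)$ if and only if all $c_T\ge0$ and $\|f\|_\star\le B$. An arbitrary function $f:2^{[k]}\to[0,B]$ has $\|f\|_\star\le3^kB$.

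### 2.3 Learning from Biased Data

Write $L_{\mathcal D}(h)=\Pr_{\mathcal D}[h(x)\ne y]$. Unbiased data alone would suffice if their number could grow with the complexity of the hypothesis class. We therefore ask for one budget that serves all classes.

**Definition 2.1 (Unbiased Sample Complexity).** Let $m^*(k,r,B,\epsilon)$ be the least $m$ with the following property. For every domain, every $k$ groups, and every class $\mathcal H$ of finite VC dimension, there is a learner using $m$ examples from $\mathcal D$ and some finite number from $\mathcal D_f$. For every $\mathcal D$ and every $f\in\mathcal F(k,r,B)$, with probability at least $3/4$, it returns $h$ with
$$L_{\mathcal D}(h)\le\inf_{h'\in\mathcal H}L_{\mathcal D}(h')+\epsilon.$$

Throughout, we assume $B\ge\ln2$ and $0<\epsilon\le1/200$, and we write
$$K=B/\epsilon.$$
In particular, $K\ge120$.

## 3 Algorithm Overview

The algorithm fits a combination of intersection indicators to the log-ratio of the two distributions. It then reweights fresh biased data and minimizes the weighted error.

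Let $\beta\in(0,1]$ be a lower bound on the retention rate of the positive examples that actually occur under $\mathcal D$. One may always take $\beta=e^{-B}$. A larger value reduces the amount of biased data required. Define
$$\omega(t)=\min\{e^t,1/\beta\},\qquad \Omega(t)=\int_{-\infty}^t\omega(s)\,ds.$$

> **Algorithm 1: Interactive Bias Correction**
>
> **Input:** an unbiased sample $S$ of size $m$, two biased samples $S_\beta,S_\beta'$ of size $m_\beta$ each, and a weight bound $W\ge B$. The three samples are independent.
>
> 1. Let $\mathcal C$ consist of the functions $\Phi(x,y)=a+y\,\varphi(G(x))$ with $|a|\le B$ and $\|\varphi\|_\star\le W$.
> 2. Find $\widehat\Phi\in\mathcal C$ that maximizes $\widehat\Psi(\Phi)=\mathbb E_S\,\Phi-\mathbb E_{S_\beta}\,\Omega(\Phi)$ to within $(\epsilon/24)^2$.
> 3. Set $\widehat w=\omega(\widehat\Phi)$.
> 4. Return $h\in\mathcal H$ minimizing $\mathbb E_{S'_\beta}\big[\widehat w(x,y)\,\mathbb I(h(x)\ne y)\big]$.

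**Remark 3.1.** Step 2 maximizes a concave function with curvature $O(W^2/\beta)$. The Frank–Wolfe method therefore solves it in $O(W^2/(\beta\epsilon^2))$ iterations (Jaggi, 2013). Each iteration finds the intersection whose frequency of positives differs most between $S$ and the reweighted $S_\beta$. This is a subgroup auditing problem of the type studied by Kearns et al. (2018). Exhaustive search solves it with $2^k$ evaluations.

### 3.1 Theorem Overview

The first theorem supplies the weight bound.

**Theorem 3.1.** There is an absolute constant $C_0$ such that, for every $f\in\mathcal F(k,r,B)$ and $0<\gamma\le1/e$, some set function $\varphi$ satisfies
$$\max_Z|f(Z)-\varphi(Z)|\le\gamma B,\qquad \|\varphi\|_\star\le B\,\gamma^{-C_0k/r}.$$

**Theorem 3.2.** Let $\mathcal H$ have VC dimension $d$, let $f\in\mathcal F(k,r,B)$, and let $0<\delta\le1/2$. Run Algorithm 1 with $W=B$ if $r=k$, and with $W=B(24K)^{C_0k/r}$ otherwise. Suppose that
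$$m\ge m_0:=\frac{CW^2\,(k+\ln(1/\delta))}{\epsilon^4},\qquad m_\beta\ge\frac{C}{\beta^2}\Big(m_0+\frac d{\epsilon^2}\Big).$$
Then, with probability at least $1-\delta$, the output satisfies $L_{\mathcal D}(h)\le\inf_{\mathcal H}L_{\mathcal D}+\epsilon$. In particular,
$$m^*(k,r,B,\epsilon)\le k\,K^{Ck/r},\qquad m^*(k,k,B,\epsilon)\le CkB^2/\epsilon^4.$$

**Theorem 3.3.** Write $m^*=m^*(k,r,B,\epsilon)$. The following bounds hold even if the learner is given $\mathcal D_f$.

- **(a)** Always, $m^*\ge ck/\epsilon^2$. If $K\le k^p$, then $m^*\ge c_p\,kB^2/\epsilon^4$, where $c_p>0$ depends only on $p$.
- **(b)** If $r\le k/8$ and $K\ge120\cdot44^r$, then $m^*\ge c\,e^{k/8}/\epsilon^2$.
- **(c)** If $\ell$ is an integer with $1\le\ell\le r$ and $K\ge60\cdot4^\ell$, then $m^*\ge c\,\big(k/(320r)\big)^{\ell/4}/\epsilon^2$.

**Remark 3.2.** The same bounds hold under the opposite hypothesis of *diminishing* penalties, in which $Z\mapsto B-f([k]\setminus Z)$ belongs to $\mathcal F(k,r,B)$. For the upper bound, complement the groups and add $B$ to $W$. The lower bounds depend only on shattering, which this transformation preserves.

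### 3.2 Implications for Agnostic PAC Learning

**Corollary 3.4.**

1. Let $a(k,r)$ be the least exponent $a$ such that $m^*(k,r,B,\epsilon)\le k(B/\epsilon)^a$ for all $B$ and $\epsilon$. Then $a(k,r)=\Theta(k/r)$, uniformly over $1\le r\le k$.
2. For a sequence $r=r(k)$, the unbiased sample complexity is polynomial in $k$, $B$ and $1/\epsilon$ if and only if $r=\Omega(k)$.
3. For fixed $\epsilon$ and $B=\Theta(k)$, the table in Section 1.2 holds.

The threshold also has a formulation that does not involve biased data. Call $v:2^{[k]}\to[0,1]$ *$r$-alternating* if $Z\mapsto1-v([k]\setminus Z)$ belongs to $\mathcal F(k,r,1)$. For $r=2$ these are the monotone submodular functions. For $r=k$ they are the coverage functions, up to an additive constant.

**Corollary 3.5.** For $0<\gamma\le1/2$, every $r$-alternating function has a description of $k^2\gamma^{-O(k/r)}$ bits that determines all its values to within $\gamma$. If $r=o(k)$, descriptions of polynomial length are impossible already for $\gamma=1/k$.

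## 4 Conclusion

Interactive bias among arbitrarily dependent groups can be corrected with polynomially many unbiased examples, although the model has $2^k$ parameters. What governs the cost is the order up to which the signs of the interactions are known. Pairwise synergy leaves an exponential requirement, and a polynomial requirement appears exactly at linear order.

The results have several limitations. The exponent $k/r$ is optimal when one bound must hold for all $B/\epsilon$, but we do not determine $m^*$ at every value of $B/\epsilon$. In the second row of the table, our bounds are $k^{\Omega(\log(k/r))}$ and $k^{O(k/r)}$. The algorithm needs a subgroup auditor to avoid exhaustive search, and we do not claim polynomial running time without one. Finally, whether a particular screening process is synergistic is an empirical question that we have not examined.

## References

- A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. *SODA*, 2012.
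- M.-F. Balcan and N. Harvey. Learning submodular functions. *STOC*, 2011.
- A. Blum and K. Stangl. Recovering from biased data: Can fairness constraints improve accuracy? *FORC*, 2020.
- G. Choquet. Theory of capacities. *Annales de l'Institut Fourier*, 1954.
- S. Clémençon and P. Laforgue. Statistical learning from biased training samples. arXiv:1906.12304, 2019.
- C. Cortes, M. Mohri, M. Riley, and A. Rostamizadeh. Sample selection bias correction theory. *ALT*, 2008.
- K. Crenshaw. Demarginalizing the intersection of race and sex. *University of Chicago Legal Forum*, 1989.
- T. J. Curry. Killing boogeymen. *Res Philosophica*, 2018.
- E. Diana and A. W. Tolbert. Correcting underrepresentation and intersectional bias for classification. arXiv:2306.11112, 2023.
- M. Dudík, S. Phillips, and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.
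- B. Fang, A. Guntuboyina, and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Annals of Statistics*, 2021.
- V. Feldman and P. Kothari. Learning coverage functions and private release of marginals. *COLT*, 2014.
- D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 2001.
- M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering. *ICML*, 2018.
- A. Mehrotra, B. Pradelski, and N. Vishnoi. Selection in the presence of implicit bias: The advantage of intersectional constraints. arXiv:2202.01661, 2022.
- A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- X. Nguyen, M. Wainwright, and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 2010.
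- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- R. Sahoo, L. Lei, and S. Wager. Learning from a biased sample. arXiv:2209.01754, 2022.
- G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.
- R. E. Williamson. Multiply monotone functions and their Laplace transforms. *Duke Mathematical Journal*, 1956.

## A Appendix

### A.1 Proof of Lemma 2.1

Substituting the expansion of $f$ gives
$$\Delta_Rf(Z)=\sum_{R\subseteq T\subseteq Z\cup R}c_T.$$
Thus all interactions are nonnegative if all $c_T$ are. The converse holds because $c_T=\Delta_Tf(\emptyset)$. In this case $\|f\|_\star=f([k])$.

For the second claim, $|c_T|\le2^{|T|}B$ and $\sum_T2^{|T|}=3^k$. ∎

### A.2 Discussion and Proof Sketch of Theorems 3.1–3.3

Add each identity to a person's profile independently with probability $x$, and average the penalty. When $x$ is near $1$, few of the original coordinates still matter. On at most $r$ coordinates, synergy of order $r$ is synergy of every order. The averaged penalty therefore has small weight. The original penalty is the value at $x=0$, which we recover by extrapolation.

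- **Part A** constructs an extrapolation formula for functions with finitely many nonnegative derivatives.
- **Part B** applies the formula to prove Theorem 3.1.
- **Part C** analyzes Algorithm 1 and proves Theorem 3.2.
- **Part D** constructs three shattered families and proves Theorem 3.3.

#### A.2.1 Part A

**Lemma A.1.** Let $0<\rho\le1/4$, and let $J\ge1$ and $n\ge60J$ be integers. There are points $x_1,\dots,x_J\in[1-3\rho,1-\rho]$ and real numbers $\lambda_1,\dots,\lambda_J$ with $\sum_j|\lambda_j|\le22^J$ such that
$$\Big|\psi(0)-\sum_j\lambda_j\psi(x_j)\Big|\le e^{-J\rho}\,\psi(1)\tag{1}$$
for every polynomial $\psi$ whose derivatives of orders $0,\dots,n+1$ are nonnegative on $[0,1]$.

*Proof.* Define
$$y_j=1-\rho-\frac{\rho j}J,\qquad x_j=(1-\rho)y_j,\qquad b(\zeta)=\prod_{j=1}^J\frac{y_j-\zeta}{1-y_j\zeta},\qquad \lambda_j=-\frac{b(0)}{y_j\,b'(y_j)}.$$
Then $y_j\in[1-2\rho,1-\rho]$ and $0<b(0)\le e^{-J\rho}$. Also $|b|=1$ on the unit circle.

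*The coefficients.* Since $1-y_iy_j\le4\rho$,
$$|b'(y_j)|=\frac1{1-y_j^2}\prod_{i\ne j}\frac{|y_i-y_j|}{1-y_iy_j}\ge\frac{(j-1)!\,(J-j)!}{(4J)^{J-1}}.$$
Using $b(0)\le y_j$ and summing over $j$, we obtain
$$\sum_j|\lambda_j|\le\frac{(8J)^{J-1}}{(J-1)!}\le(8e)^J\le22^J.$$

*Reduction to two families.* For $0<\tau\le1$, let $g_\tau(x)=\big(1-\frac{1-x}\tau\big)_+^n$. Taylor's formula gives
$$\psi(x)=\sum_{u=0}^n\frac{\psi^{(u)}(0)}{u!}x^u+\int_0^1g_\tau(x)\,\frac{\tau^n\psi^{(n+1)}(1-\tau)}{n!}\,d\tau.$$
This is a nonnegative mixture of functions that equal $1$ at $x=1$, so its total mass is $\psi(1)$. It suffices to prove (1) for each $x^u$ and each $g_\tau$.

For a polynomial $P$, consider the rational function
$$I_P(\zeta)=\frac{b(0)P(\zeta)}{\zeta\,b(\zeta)}.$$
It has residue $P(0)$ at $0$, residue $-\lambda_jP(y_j)$ at $y_j$, and no other finite poles.

*Monomials.* Take $P(\zeta)=((1-\rho)\zeta)^u$ and integrate $I_P$ over the unit circle. There $|I_P|\le b(0)$, which gives (1).

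*Truncated powers with $\tau<16\rho$.* We have $g_\tau(0)=0$ and $g_\tau(x_j)\le e^{-n/16}$. The left side of (1) is therefore at most $22^Je^{-60J/16}\le e^{-J/4}\le e^{-J\rho}$.

*Truncated powers with $\tau\ge16\rho$.* Again $g_\tau(0)=0$. Now $g_\tau(x_j)=P(y_j)$, where
$$P(\zeta)=\Big(\frac{(1-\rho)\zeta-1+\tau}{\tau}\Big)^n.$$
Let $v=\tau/4\ge4\rho$, and let $\Gamma$ be the circle with center $1-v$ and radius $v$. It encloses every $y_j$, does not enclose $0$, and lies in $|\zeta|\ge1/2$.

The affine map $\zeta\mapsto(1-\rho)\zeta-1+\tau$ sends $\Gamma$ to a circle with positive center and rightmost point $\tau-\rho$. Hence, on $\Gamma$,
$$|P|\le(1-\rho/\tau)^n\le e^{-n\rho/\tau}.$$

To bound $1/|b|$ on $\Gamma$, write $\zeta=1-s$, so that $|s|^2=2v\operatorname{Re}s$. Then $1-|\zeta|^2\le|s|^2/v$. Since $1-y_j\le2\rho\le v/2$, we also have
$$|y_j-\zeta|^2\ge|s|^2\Big(1-\frac{1-y_j}v\Big)\ge\frac{|s|^2}2.$$
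Consequently,
$$\Big|\frac{1-y_j\zeta}{y_j-\zeta}\Big|^2=1+\frac{(1-y_j^2)(1-|\zeta|^2)}{|y_j-\zeta|^2}\le1+\frac{8\rho}v.$$
Thus $1/|b|\le e^{16J\rho/\tau}$ on $\Gamma$. Integrating $I_P$ over $\Gamma$ yields
$$\Big|\sum_j\lambda_jg_\tau(x_j)\Big|\le2v\,b(0)\,e^{(16J-n)\rho/\tau}\le b(0)\le e^{-J\rho}.\qquad∎$$

#### A.2.2 Part B

*Proof of Theorem 3.1.* Put $\Lambda=\ln(1/\gamma)\ge1$. If $r<520\Lambda$, take $\varphi=f$. By Lemma 2.1, its weight is at most $3^kB\le Be^{572\Lambda k/r}$.

Otherwise, set
$$\rho=\max\Big\{\frac r{24k},\frac{130\Lambda}r\Big\}\le\frac14,\qquad J=\lceil\Lambda/\rho\rceil,\qquad n=r-1.$$
Then $J\le2\Lambda/\rho\le r/65$, so $n\ge60J$.

Let $X\subseteq[k]$ contain each element independently with probability $x$, and define the polynomial $\psi_Z(x)=\mathbb E f(Z\cup X)$. We have $\psi_Z(0)=f(Z)$ and $\psi_Z(1)=f([k])\le B$. For $i\le r$ and $x\in[0,1]$,
$$\psi_Z^{(i)}(x)=i!\sum_{\substack{R\subseteq[k]\setminus Z\\|R|=i}}\mathbb E\,\Delta_Rf\big(Z\cup(X\setminus R)\big)\ge0.$$
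The points and coefficients in Lemma A.1 do not depend on $Z$. Therefore
$$\varphi(Z)=\sum_j\lambda_j\psi_Z(x_j)$$
satisfies $|f(Z)-\varphi(Z)|\le e^{-J\rho}B\le\gamma B$ for every $Z$.

It remains to bound the weight. For fixed $X$, the function $Z\mapsto f(Z\cup X)$ depends only on the coordinates in $U=[k]\setminus X$. Its coefficients are $\Delta_Tf(X)$ for $T\subseteq U$.

- If $|U|\le r$, these coefficients are nonnegative and sum to $f([k])\le B$.
- If $|U|>r$, Lemma 2.1 bounds the weight by $3^{|U|}B\le3^{-r}9^{|U|}B$.

At $x=x_j$ we have $\mathbb E\,9^{|U|}\le(1+24\rho)^k\le e^{24\rho k}$. By convexity of the norm,
$$\|\varphi\|_\star\le22^JB\,\big(1+e^{24\rho k-r}\big).$$
Our choice of $\rho$ gives $J\le48\Lambda k/r$ and $24\rho k-r\le3120\Lambda k/r$. Since $\Lambda k/r\ge1$, the weight is at most $Be^{C_0\Lambda k/r}$ for an absolute constant $C_0$. ∎

#### A.2.3 Part C

*Proof of Theorem 3.2.* Write $Q=\mathcal D_f$, $w^*=d\mathcal D/dQ$, and $\eta=\epsilon/24$. Then $w^*\le1/\beta$ almost surely, and
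$$\Phi^*:=\ln w^*=a^*+yf(G(x))\qquad\text{for some }a^*\in[-B,0].$$
By Lemma 2.1 when $r=k$, and by Theorem 3.1 with $\gamma=1/(24K)$ otherwise, some $\Phi_0\in\mathcal C$ satisfies $|\Phi_0-\Phi^*|\le\eta$.

*The population objective.* Let $\Psi(\Phi)=\mathbb E_{\mathcal D}\Phi-\mathbb E_Q\Omega(\Phi)$. Then
$$\Psi(\Phi^*)-\Psi(\Phi)=\mathbb E_Q\int_{\Phi^*}^{\Phi}(\omega(t)-w^*)\,dt.\tag{2}$$
For $|t-\Phi^*|\le1$, we have $|\omega(t)-w^*|\le2w^*|t-\Phi^*|$. Hence $\Psi(\Phi^*)-\Psi(\Phi_0)\le\eta^2$.

For general $\Phi$, put $w=\omega(\Phi)$. Stopping the integral in (2) at $\ln w$ can only decrease it. The integral is therefore at least
$$w-w^*-w^*\ln(w/w^*)\ge(\sqrt w-\sqrt{w^*})^2.\tag{3}$$

*Uniform convergence.* Consider the $2^k+1$ features given by the constant $1$ and the functions $y\,\mathbb I(T\subseteq G(x))$. Each $\Phi\in\mathcal C$ is a linear combination of these features with absolute coefficients summing to at most $2W$. By Massart's finite class lemma, the Rademacher complexity of $\mathcal C$ on $N$ points is $O(W\sqrt{k/N})$.

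The function $\Omega$ is $1/\beta$-Lipschitz. Symmetrization, contraction and McDiarmid's inequality therefore give, with probability at least $1-\delta/2$,
$$\sup_{\mathcal C}|\widehat\Psi-\Psi|\le O\!\Big(W\sqrt{k+\ln(1/\delta)}\,\Big(\frac1{\sqrt m}+\frac1{\beta\sqrt{m_\beta}}\Big)\Big)\le\eta^2.$$
On this event, $\Psi(\Phi^*)-\Psi(\widehat\Phi)\le4\eta^2$, including the optimization error. By (3),
$$\big\|\sqrt{\widehat w}-\sqrt{w^*}\big\|_{L_2(Q)}\le2\eta.$$
Since $\mathbb E_Qw^*=1$, Cauchy–Schwarz gives
$$\mathbb E_Q|\widehat w-w^*|\le2\eta(2+2\eta)\le\epsilon/4.\tag{4}$$

*The classifier.* The function $\widehat w$ is independent of $S'_\beta$ and takes values in $[0,1/\beta]$. Apply the VC uniform convergence bound, with contraction for these weights. With probability at least $1-\delta/2$, the empirical weighted error of every $h\in\mathcal H$ is within
$$O\!\Big(\beta^{-1}\sqrt{(d+\ln(1/\delta))/m_\beta}\Big)\le\epsilon/4$$
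of its expectation. By (4), that expectation is within $\epsilon/4$ of $L_{\mathcal D}(h)$. The minimizer thus has excess error at most $\epsilon$.

The bounds on $m^*$ follow by taking $\delta=1/4$ and $\beta=e^{-B}$, and using $K\ge120$ and $1/\epsilon\le K/\ln2$. ∎

#### A.2.4 Part D

A class *shatters* $Z_1,\dots,Z_N$ *with margin* $\eta$ if there are numbers $t_j$ such that, for every $\sigma\in\{\pm1\}^N$, some member $f_\sigma$ satisfies
$$f_\sigma(Z_j)=t_j+\eta\sigma_j\qquad\text{for all }j.$$
For a convex class, this implies shattering with every smaller margin.

**Lemma A.2.** If $\mathcal F(k,r,B)$ shatters $N$ sets with margin $60\epsilon$, then $m^*\ge cN/\epsilon^2$, even for a learner given $\mathcal D_f$.

*Proof.* Put $\eta=60\epsilon\le1/2$. Take $\mathcal X=[N]$ and $G(j)=Z_j$, and let $\mathcal H$ contain all classifiers. Define
$$\mathcal D_\sigma(j,0)=\frac1{M_\sigma},\qquad\mathcal D_\sigma(j,1)=\frac{e^{\eta\sigma_j}}{M_\sigma},$$
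where the normalizing constant $M_\sigma$ lies in $[N,3N]$. After filtering by $f_\sigma$, these masses are proportional to $1$ and $e^{-t_j}$. The biased distribution therefore does not depend on $\sigma$.

The best label at $j$ is determined by $\sigma_j$, and choosing the other label costs at least $\eta/(6N)$. A classifier with excess error at most $\epsilon$ gets at most a tenth of the signs wrong. A learner that succeeds with probability $3/4$ thus has an expected fraction of wrong signs at most $0.35$.

Suppose $\sigma$ and $\sigma'$ differ in one coordinate. The vectors of square roots of the unnormalized masses are at distance at most $2\eta$, and each has norm at least $\sqrt N$. Hence
$$\big\|\sqrt{\mathcal D_\sigma}-\sqrt{\mathcal D_{\sigma'}}\big\|_2\le4\eta/\sqrt N.$$
Squared Hellinger distance is subadditive over products, so the laws of the unbiased sample differ by at most $4\eta\sqrt{m/N}$ in total variation.

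For uniformly random $\sigma$, each sign is consequently wrong with probability at least $\frac12(1-4\eta\sqrt{m/N})$. Comparison with $0.35$ proves the claim. ∎

**Lemma A.3.** If $\ell\ge1$ and $1\le M\le\binom{\lceil k/2\rceil}\ell$, then $\mathcal F(k,k,B)$ shatters $M\lfloor k/2\rfloor$ sets with margin $B(2e)^{-\ell}/(2\sqrt M)$.

*Proof.* Partition $[k]$ into $V$ and $V'$, with $|V|=\lceil k/2\rceil$. Choose distinct $\ell$-subsets $T_1,\dots,T_M$ of $V$. For a uniformly random $Y\subseteq V$, let $\chi_j=\mathbb I(Y\cap T_j=\emptyset)$.

The function $P=\sum_ja_j\chi_j$ has degree at most $\ell$ on the Boolean cube, and its Fourier coefficient at $T_j$ has magnitude $2^{-\ell}|a_j|$. Every function of degree at most $\ell$ satisfies $\|P\|_2\le e^\ell\|P\|_1$ (O'Donnell, 2014, Theorem 9.22). Thus
$$\mathbb E|P|\ge(2e)^{-\ell}\|a\|_2\ge\lambda\|a\|_1,\qquad\text{where }\lambda=(2e)^{-\ell}/\sqrt M.$$
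The left side is the support function of the compact convex set
$$\big\{(\mathbb E\,g\chi_j)_{j\le M}:\ g:2^V\to[-1,1]\big\}.$$
This set therefore contains $[-\lambda,\lambda]^M$.

Given signs $\sigma_{ij}$ for $i\in V'$ and $j\le M$, choose functions $g_i$ with $\mathbb E\,g_i\chi_j=\lambda\sigma_{ij}$. Extend $Y$ to a random set $Y^+\subseteq[k]$ by adding each $i\in V'$ with conditional probability $(1-g_i(Y))/2$.

The function $f_\sigma(Z)=B\Pr[Y^+\subseteq Z]$ has nonnegative coefficients summing to $B$, so it belongs to $\mathcal F(k,k,B)$. Moreover,
$$f_\sigma\big([k]\setminus(T_j\cup\{i\})\big)=\tfrac B2\big(2^{-\ell}+\lambda\sigma_{ij}\big).\qquad∎$$

**Lemma A.4.** If $r\le k/8$, then $\mathcal F(k,r,B)$ shatters at least $e^{k/8}$ sets with margin $B/(2\cdot44^r)$.

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ sets. Greedy selection gives $N\ge e^{k/8}$ sets $Z_j$ at pairwise distance at least $k/4$. Define
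$$\theta(t)=(1-16t/k)_+^r,\qquad \theta_j(Z)=\theta(|Z\triangle Z_j|),$$
and
$$f_\sigma(Z)=\frac B{2e^r}\Big((1+r/k)^{|Z|}+16^{-r}\sum_j\sigma_j\theta_j(Z)\Big).$$

Fix disjoint $Z,R$ with $|R|=i\le r$. Applying $\Delta_R$ to the first term in parentheses gives
$$(r/k)^i(1+r/k)^{|Z|}\ge(r/k)^i.$$

The family $\{Z\cup U:U\subseteq R\}$ has diameter at most $k/8$. Each $\theta_j$ is supported at distance less than $k/16$ from $Z_j$. At most one $\theta_j$ is therefore nonzero anywhere on the family.

Up to sign, $\Delta_R\theta_j(Z)$ is an $i$th finite difference of $\theta$ at a nonnegative argument. Since $\theta^{(r-1)}$ is Lipschitz, its magnitude is at most
$$\operatorname*{ess\,sup}_{t\ge0}|\theta^{(i)}(t)|\le(16r/k)^i\le16^r(r/k)^i.$$
Hence $\Delta_Rf_\sigma(Z)\ge0$. Also $f_\sigma([k])\le B(e^r+1)/(2e^r)\le B$.

At $Z_j$, only $\theta_j$ is nonzero. The margin is therefore $B/(2(16e)^r)\ge B/(2\cdot44^r)$. ∎

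**Lemma A.5.** If $1\le\ell\le r\le k/320$, then $\mathcal F(k,r,B)$ shatters
$$N=\Big\lfloor\tfrac12\big(k/(320r)\big)^{\ell/4}\Big\rfloor$$
sets with margin $4^{-\ell}B$.

*Proof.* We construct a function whose interactions are nonnegative near $[k]$, and multiply it by a cutoff that vanishes farther away.

*An expanding family.* Put
$$s=2\lceil4r/\ell\rceil\le10r/\ell,\qquad q=\lfloor k/\ell\rfloor\ge k/(2\ell).$$
Fix $\ell$ disjoint blocks of size $q$ in $[k]$. Form $T_1,\dots,T_N$ independently, each containing one uniformly random element from every block. For $I\subseteq[N]$, let $T_I$ be the symmetric difference of the sets $T_j$ with $j\in I$.

Fix $I$ with $|I|=i\le s$ and reveal its $i\ell$ choices in order. Each repeats an earlier choice with conditional probability at most $s/q$. The probability of at least $i\ell/4$ repeats is at most
$$2^{i\ell}(s/q)^{i\ell/4}\le(320r/k)^{i\ell/4}.$$
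With fewer repeats, more than $i\ell/2$ elements occur exactly once. The union bound over all $I$ is at most $\sum_{i=1}^s2^{-i}<1$. We may therefore fix a family satisfying
$$|T_I|>\ell|I|/2\qquad\text{whenever }1\le|I|\le s.\tag{5}$$

*Local positivity.* Given $\sigma$, set $\mu(U)=\prod_{j\in I}\sigma_j$ if $U=T_I$ for some $I$ with $|I|\le s/2$. Set $\mu(U)=0$ otherwise. By (5), such an $I$ is unique. Define
$$\pi(A)=2^{-|A|}\sum_{U\subseteq A}\mu(U).$$
For a set function $g$ and disjoint $A,R$, write
$$\nabla_Rg(A)=\sum_{V\subseteq R}(-1)^{|V|}g(A\cup V).$$
Induction on $|R|$ gives
$$\nabla_R\pi(A)=2^{-|A\cup R|}\sum_{U\subseteq A\cup R}(-1)^{|U\cap R|}\mu(U).\tag{6}$$

Suppose $|A\cup R|\le2r$. The sets $I$ with $|I|\le s/2$ and $T_I\subseteq A\cup R$ form a group under symmetric difference. Indeed, the symmetric difference of two of them has size at most $s$, and (5) then forces its size below $4r/\ell\le s/2$. The sum in (6) is the sum of a character over this group, so it equals either zero or the order of the group. Thus
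$$\nabla_R\pi(A)\ge0\qquad\text{if }|A\cup R|\le2r.\tag{7}$$

*The cutoff.* Interpret $\binom uv$ as zero whenever $u<v$, and put
$$\kappa(A)=\binom{3r-|A|}r\Big/\binom{3r}r.$$
For $|R|\le r$, Pascal's identity gives
$$\nabla_R\kappa(A)=\binom{3r-|A|-|R|}{r-|R|}\Big/\binom{3r}r.$$
This is nonnegative, and it vanishes when $|A|>2r$. The discrete product rule is
$$\nabla_R(\pi\kappa)(A)=\sum_{V\subseteq R}\nabla_V\pi(A)\;\nabla_{R\setminus V}\kappa(A\cup V).$$
Every nonzero term has $|A\cup V|\le2r$, so it is nonnegative by (7).

Now define $f_\sigma(Z)=B\,(\pi\kappa)([k]\setminus Z)$. Then $f_\sigma([k])=B$, and for $|R|\le r$,
$$\Delta_Rf_\sigma(Z)=B\,\nabla_R(\pi\kappa)\big([k]\setminus(Z\cup R)\big)\ge0.$$
Hence $f_\sigma\in\mathcal F(k,r,B)$.

*The margin.* By (5), the only sets $I$ with $|I|\le s/2$ and $T_I\subseteq T_j$ are $\emptyset$ and $\{j\}$. Therefore $\pi(T_j)=2^{-\ell}(1+\sigma_j)$. Also,
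$$\kappa(T_j)=\prod_{i=0}^{\ell-1}\frac{2r-i}{3r-i}\ge2^{-\ell}.$$
The sets $[k]\setminus T_j$ are thus shattered with margin at least $4^{-\ell}B$. ∎

*Proof of Theorem 3.3.* The functions $B\,\mathbb I(T\subseteq Z)$, for $T\subseteq[k]$, shatter the $k$ sets $[k]\setminus\{i\}$ with margin $B/2\ge60\epsilon$. Lemma A.2 gives $m^*\ge ck/\epsilon^2$.

Suppose $K\le k^p$. If $K$ is bounded by a constant depending on $p$, the preceding bound already proves (a). Otherwise $k$ is also large. Apply Lemmas A.2 and A.3 with
$$\ell=\lceil2p\rceil+1,\qquad M=\Big\lfloor\Big(\frac K{120(2e)^\ell}\Big)^2\Big\rfloor.$$
Here $1\le M\le k^{2p}\le\binom{\lceil k/2\rceil}\ell$, and the margin is at least $60\epsilon$. This gives $m^*\ge c_pkK^2/\epsilon^2$, proving (a).

Part (b) follows from Lemmas A.2 and A.4. Part (c) follows from Lemmas A.2 and A.5 when $(k/(320r))^{\ell/4}\ge2$, and from (a) otherwise. ∎

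### A.3 Proofs of Corollaries 3.4 and 3.5

*Proof of Corollary 3.4.* Theorem 3.2 gives $a(k,r)\le Ck/r$. Letting $\epsilon\to0$ in Theorem 3.3(a), with $B$ fixed, gives $a(k,r)\ge2$. This proves the first claim when $k/r$ is bounded.

When $k/r$ exceeds a sufficiently large constant, take $\epsilon=1/200$ and $K=120\cdot44^r$. Then $\ln K\le9r$, and Theorem 3.3(b) gives
$$9r\,a(k,r)\ge k/8-\ln k-O(1)\ge k/16.$$
This completes the first claim.

Next, fix $\epsilon$ and let $B=\Theta(k)$, so that $K=\Theta(k)$.

- If $r\le\frac14\ln k$, then $120\cdot44^r\le K$ for large $k$, so Theorem 3.3(b) applies. The proof of Theorem 3.2 with $W=3^kB$ gives the matching upper bound $2^{O(k)}$.
- The bound $m^*\le k^{O(k/r)}$ is $2^{o(k)}$ when $r=\omega(\log k)$, and it is polynomial when $r=\Omega(k)$.
- If $r/k\to0$ along a subsequence, put $\ell=\lfloor\log_4(K/60)\rfloor$ and $r'=\max\{r,\ell\}$. Since $m^*$ is nonincreasing in $r$, Theorem 3.3(c) gives $m^*\ge k^{\Omega(\log(k/r'))}=k^{\omega(1)}$ along that subsequence.
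- If $r=k$, Theorems 3.2 and 3.3(a) give $m^*=\Theta(k^3)$.

This proves the third claim and the necessity in the second. Sufficiency in the second claim is Theorem 3.2. ∎

*Proof of Corollary 3.5.* It suffices to describe $f(Z)=1-v([k]\setminus Z)$. Theorem 3.1 gives an approximation $\varphi$ with error $\gamma/2$ and weight at most $W=\lceil(\gamma/2)^{-C_0k/r}\rceil$. The function $\varphi$ is a convex combination of the functions $\pm W\,\mathbb I(T\subseteq Z)$.

Sample $O(kW^2/\gamma^2)$ terms from this combination. By Hoeffding's inequality and a union bound, with positive probability their average is within $\gamma/2$ of $\varphi$ at all $2^k$ sets. Each term takes $k+1$ bits to record, which gives the stated length.

Conversely, if a class shatters $N$ sets with margin greater than $\gamma$, the $2^N$ shattering functions must have distinct descriptions. For $\gamma=1/k$, apply Lemma A.5 with $B=1$, with $\ell=\lfloor\log_4(k/2)\rfloor$, and with $r$ replaced by $\max\{r,\ell\}$. When $r=o(k)$, this gives $N=k^{\omega(1)}$. ∎
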